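# On a Short Proof of Haraguchi's Theorem on Generalization of Examples

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A machine that writes programs from input-output examples can succeed in two senses. Once it has seen enough examples, it may keep to a single correct program, or it may go on producing different programs, all of them correct. Haraguchi [1] calls the first kind of success *syntactic generalization* and the second *semantic generalization*. Both notions descend from identification in the limit [2,3].

The main theorem of [1], its Theorem 1, separates the two for *feasible* machines, whose programs always reproduce the examples given. It concerns any 0-1 valued partial recursive function with no 0-1 valued total recursive extension. The finite modifications of such a function are easily generalized semantically, and the theorem says that no feasible machine generalizes them syntactically.

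The proof in [1], which is the only one of this statement known to us, goes through computational complexity. It first proves an honesty lemma of Blum and Blum [3], bounding almost everywhere the running time of the inferred program. It then removes the exceptions, makes the bound monotonic, and cuts off the computations to obtain a total extension. We show that the extension can be read off by comparing two outputs of the machine. No inferred program is run, no search is made, and no complexity measure appears.

The idea of adding one datum and testing whether the conjecture changes is not ours. It is standard in the study of consistent learning, where it shows that consistently identified languages are recursive (see [4]). The closest earlier example is the class of sets $K\cup F$, with $K$ the halting set and $F$ finite [5,4]. There a search for changes of conjecture would enumerate the complement of $K$. Both arguments require a program for exactly the target, whereas [1] accepts a program for any extension of it. Our contribution is to adapt them to this setting.

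For total functions, the separation of the two kinds of convergence is due to Barzdin [6]; see also [7,8]. The proof formalized in [9] diagonalizes against all machines, and a recent version for languages [10, Theorem 3.6] uses the operator recursion theorem. These proofs construct special classes and do not treat those of [1].

Section 2 gives the definitions. In Section 3 we prove Haraguchi's theorem as he states it. We then show, by a separate argument, that it remains true without feasibility, a question left open in [1]. In Section 4 we recall, for completeness, the classical short proof of the remaining theorem of [1], that the recursive predicates are not semantically generalizable.

## 2. Two kinds of generalization

Let $\phi_0,\phi_1,\ldots$ be a standard numbering of the partial recursive functions on $N=\{0,1,2,\ldots\}$. A partial function is identified with its graph, so $f\subseteq g$ means that $g$ extends $f$.

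**Notation.** $D$ is the set of finite single-valued subsets of $N\times N$, given as explicit tables. $D(f)$ is the set of finite subsets of a partial function $f$.

An *APE machine* (for automatic programming by examples) is a partial recursive map $M$ from $D$ to $N$. It is *feasible* if $d\subseteq\phi_{M(d)}$ whenever $M(d)$ is defined. These notions and Definitions 1–3 are those of [1].

**Definition 1.** (Syntactic generalization)

$M$ *syntactically generalizes* $f$ if some $c\in D(f)$ satisfies

1. $f\subseteq\phi_{M(c)}$, and
2. $M(d)=M(c)$ whenever $c\subseteq d\in D(f)$.

We call such a $c$ a *locking set* for $f$.

**Definition 2.** (Semantic generalization)

$M$ *semantically generalizes* $f$ if, for some $c\in D(f)$, we have $f\subseteq\phi_{M(d)}$ whenever $c\subseteq d\in D(f)$.

In either sense, $M$ generalizes a *class* if, for every member $f$, it is defined throughout $D(f)$ and generalizes $f$. A class is *generalizable* if some machine generalizes it. Syntactic generalization implies semantic generalization.

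## 3. The class of finite modifications of a partial function

**Definition 3.** (Degeneration union)

Let $du$ be a total recursive function such that, for $i\in N$ and $d\in D$,

$$
\phi_{du(i,d)}(x)=\begin{cases} d(x) & \text{if } x\in\operatorname{domain}(d),\\ \phi_i(x) & \text{otherwise,}\end{cases}
$$

and put $DU(i)=\{\phi_{du(i,d)}: d\in D\}$.

This class contains $\phi_i$. Since $d\subseteq\phi_{du(i,d)}$, every machine that generalizes $DU(i)$ is defined on all of $D$.

The feasible machine $M(d)=du(i,d)$ generalizes $DU(i)$ semantically. Indeed, if $f=\phi_{du(i,c)}$ and $c\subseteq d\in D(f)$, then $\phi_{du(i,d)}=f$. For syntactic generalization we have the main theorem.

**Theorem 1.** (Haraguchi) *Let $\phi_i$ be 0-1 valued and have no 0-1 valued total recursive extension. Then no feasible APE machine syntactically generalizes $DU(i)$.*

**Proof.** Suppose that $M$ does, and let $c$ be a locking set for $\phi_i$. Let $g$ agree with $c$ on $\operatorname{domain}(c)$, and for every other $x$ put

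$$
g(x)=\begin{cases}0 & \text{if } M(c\cup\{(x,0)\})=M(c),\\ 1 & \text{otherwise.}\end{cases}
$$

As $M$ is defined on all of $D$, the function $g$ is total recursive. Let $x\in\operatorname{domain}(\phi_i)\setminus\operatorname{domain}(c)$. If $\phi_i(x)=0$, then $g(x)=0$ by (2). Conversely, if $g(x)=0$, then feasibility gives $\phi_{M(c)}(x)=0$, so $\phi_i(x)=0$ by (1). Both functions are 0-1 valued, so $g$ extends $\phi_i$, a contradiction. ∎

Functions satisfying the hypothesis exist by the usual diagonal argument. The partial function $x\mapsto\max(0,1-\phi_x(x))$ is one, since it disagrees at $e$ with each total $\phi_e$. This completes the separation for feasible machines.

The rest of this section goes beyond Theorem 1. A machine that is not feasible may ignore a new example for a long time, so one comparison no longer suffices. If we replace the comparison by a search, as in the example of $K\cup F$, we can say exactly which classes $DU(i)$ are syntactically generalizable.

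**Theorem 2.** *For every $i$, the following are equivalent.*

*(a) $DU(i)$ is syntactically generalizable.*

*(b) $\phi_i$ is extended by a partial function whose graph is a recursive set.*

*(c) $DU(i)$ is syntactically generalized by a feasible APE machine.*

**Proof.** (a) ⇒ (b). Let $M$ generalize $DU(i)$ syntactically, let $c$ be a locking set for $\phi_i$, and put $\theta=\phi_{M(c)}$. Thus $c\subseteq\phi_i\subseteq\theta$. Write $f_{x,y}$ for $\phi_{du(i,\{(x,y)\})}$. Let $R$ be the set of pairs $(x,y)$ such that either

- $x\in\operatorname{domain}(c)$ and $y\ne c(x)$, or
- $M(d)\ne M(c)$ for some $d$ with $c\subseteq d\in D(f_{x,y})$.

The set $R$ is recursively enumerable. It is disjoint from $\phi_i$ by (2), because $f_{x,y}=\phi_i$ when $(x,y)\in\phi_i$.

Every pair $(x,y)\notin\theta$ belongs to $R$. If $x\in\operatorname{domain}(c)$, the first clause applies. Otherwise $c\subseteq f_{x,y}$, and we let $d$ be the union of $c$ and a locking set for $f_{x,y}$. Then $\phi_{M(d)}$ contains $(x,y)$, so $M(d)\ne M(c)$ and the second clause applies.

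Now enumerate $\theta$ and $R$ by alternate steps, and let $S$ consist of the pairs whose first appearance is in $\theta$. Every pair appears, so $S$ is recursive. Since $R$ misses $\phi_i$, we have $\phi_i\subseteq S\subseteq\theta$. In particular $S$ is single-valued, and it is the required extension.

(b) ⇒ (c). Let $S$ be such an extension. It is partial recursive, say $S=\phi_j$. Define $M(d)=du(j,d\setminus S)$. Every partial function $f$ with $f\setminus S$ finite satisfies

$$
f\subseteq\phi_{du(j,\,f\setminus S)},
$$

because a pair of $f$ lies either in the table $f\setminus S$, or in $S$ with its argument outside the domain of that table. Taking $f=d$ shows that $M$ is feasible. For $f\in DU(i)$, the set $c=f\setminus S$ is finite, and $d\setminus S=c$ whenever $c\subseteq d\in D(f)$. Hence $c$ is a locking set for $f$.

(c) ⇒ (a) is immediate. ∎

**Corollary.** *If $\phi_i$ is 0-1 valued and has no 0-1 valued total recursive extension, then no APE machine, feasible or not, syntactically generalizes $DU(i)$.*

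**Proof.** Otherwise take an extension $S$ as in (b). Put $g(x)=0$ if $(x,0)\in S$, and $g(x)=1$ if not. Then $g$ is a 0-1 valued total recursive extension of $\phi_i$. ∎

Theorem 2 of [1] says that syntactic generalizers for all the classes $DU(i)$, should they exist, cannot be found effectively from $i$. The Corollary supersedes this, since for some $i$ no such generalizer exists.

## 4. The class of recursive predicates

Let $RP$ be the class of 0-1 valued total recursive functions. The next statement is Theorem 3 of [1], where it is proved by a nested parallel construction. It goes back to Barzdin [6]. The argument below is the standard one (see [7,8]), and we claim no novelty for it.

**Theorem 3.** *No APE machine semantically generalizes $RP$.*

**Proof.** Suppose that $M$ does. Regard a binary string $\sigma$ as a function on $\{0,\ldots,|\sigma|-1\}$. Since $\sigma000\cdots$ belongs to $RP$, all large $n$ satisfy

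$$
\phi_{M(\sigma0^n)}(|\sigma|+n)=0.
$$

By dovetailing we can compute from $\sigma$ some $n=n(\sigma)$ satisfying this equation. Start with the empty string $\sigma_0$, and put $\tau_k=\sigma_k0^{n(\sigma_k)}$ and $\sigma_{k+1}=\tau_k1$. The union $f$ of these strings is in $RP$. For every $k$, the program $M(\tau_k)$ returns $0$ at $|\tau_k|$, where $f$ has the value $1$. Every finite subset of $f$ lies in some $\tau_k$, so $M$ does not semantically generalize $f$. ∎

## 5. Conclusion

Haraguchi's theorem follows directly from the definitions. On a locking set for a 0-1 valued function, a total feasible machine reveals each further value by whether the example $(x,0)$ changes its output. For the classes $DU(i)$, feasibility turns out to be no restriction: all of them are semantically generalizable, and they are syntactically generalizable exactly when $\phi_i$ has an extension with a recursive graph. We have not addressed the question in [1] of whether a class of practical interest separates the two notions.
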